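# The Price of Separating Exploration from Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that keeps exploration and exploitation apart earns nothing while it learns and learns nothing while it earns. We bound the factor of expected reward that this costs, relative to an arbitrary learning agent, when rewards are nonnegative. In episodic problems with $N\ge3$ candidate environments and a known number $T$ of rounds, the worst-case factor lies between $\ln\ln N$ and $\ln\ln N+4$. If neither agent knows $T$, it is $\Theta(\log N)$. In episodic Markov decision processes with $S$ states, $A$ actions, $H$ steps and known $T$, it is $O(\log SAH)$ however large $T$ is, and this order is attained. Without resets, committing once to a Markov policy loses at most a factor $\mathrm{poly}(S,A)\log T$ for known $T$, and the loss can be $\Omega(\log T/\log\log T)$. Each upper bound holds on all environments simultaneously, and so applies to the Bayes-optimal agent for every prior.

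## 1 Introduction

Algorithms in the style of $E^3$ [10] decide explicitly whether they are exploring or exploiting. Langford, Zinkevich and Kakade [11] studied this decision by competitive analysis, against a benchmark that must itself explore. In their model an exploration step pays nothing and advances a fixed increasing sequence, while an exploitation step pays the current term and teaches nothing. With $T$ rounds they obtained a ratio of $1+\ln T$ when $T$ is known and roughly $T$ when it is not, with nearly matching lower bounds. They left open how this model relates to reinforcement learning, where exploration depends on the state, exploring earns reward, and exploiting produces information.

We take the benchmark to be *any* learning agent, free to earn and learn at once, and ask how much of its reward an explicit agent can keep. For episodic problems, the ratios of [11] survive with $T$ replaced by the number of bits needed to describe the environment.

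Two lines of earlier work compare explicit and interleaved learning. Garivier, Kaufmann and Lattimore [7] show that explore-then-commit strategies have suboptimal regret in two-armed Gaussian bandits. Guha and Munagala [8] give constant-factor approximations for Bayesian bandits with independent arms, including explore-then-exploit variants. Here the prior may be arbitrary and the environment may have states. Regret bounds do not settle our question. They say nothing about the ratio before learning is complete, or in worlds with traps.

Our main device replaces a few of the benchmark's observations by fabricated ones. Its closest relative is sample amplification [1, 2], which enlarges an i.i.d. sample with small error in total variation. We need a version that is online, allows adaptive experiments, and preserves the probabilities of rare events up to a factor.

We prove the following, all for nonnegative rewards.

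1. In episodic problems with $N$ environments and known $T$, the worst-case price of explore-then-commit is $\ln\ln N$, up to an additive 4. If neither agent knows $T$, the price of explicit exploration is $\Theta(\log N)$.
2. In episodic tabular Markov decision processes (MDPs) with known $T$, the price is $O(\log SAH)$, independently of $T$.
3. In finite MDPs without resets, with known $T$ and no mixing assumption, the price of committing once is at most $\mathrm{poly}(S,A)\log T$. Neither the polynomial nor the growth with $T$ can be removed.

### 1.1 The model

An *episodic problem* has a finite set of policies, a finite set of outcomes, and a class of environments $\theta$. Playing policy $\pi$ for one round produces an outcome $x\sim P_\theta(\cdot\mid\pi)$, independently of the past, and has mean reward $R_\theta(\pi)\ge0$. Whatever the agent sees of its reward is part of $x$. This is essentially the framework of [6].

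An *agent* $\mathcal A$ chooses $\pi_t$ from the history, possibly at random. Its value is
$$C_\theta(\mathcal A)=\sum_{t=1}^T r_t,\qquad r_t=E_\theta R_\theta(\pi_t).$$

An *explicit* agent labels each round in advance. In an exploration round it sees the outcome and receives no reward. In an exploitation round it receives the reward and sees nothing. A *committing* agent is an explicit agent that explores first and then exploits a single policy until the end.

In an *episodic MDP* there are $S\ge2$ states, $A\ge2$ actions and a fixed start state. An environment consists of transition probabilities $p(s'\mid s,a)$ and mean rewards $r(s,a)\ge0$. Policies are deterministic and may depend on the step and the state. The outcome is the trajectory of $H$ transitions. Observed rewards with finitely many values can be encoded in the state.

In an *MDP without resets* there is one trajectory of $T$ steps, and agents observe the states. A committing agent acts arbitrarily, without reward, up to a stopping time. It then selects a Markov policy, possibly time-dependent, and collects the rewards from that point on.

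### 1.2 The analysis

The *competitive ratio* of a class is the infimum of the numbers $c$ with the following property. For every agent $\mathcal A$ there is a committing agent $\mathcal B$ such that
$$C_\theta(\mathcal B)\ge C_\theta(\mathcal A)/c\quad\text{for all }\theta.$$
Both agents know $T$, except in Section 2.4.

Each lower bound exhibits a prior under which some agent beats every restricted agent on average. In the episodic case this covers all explicit agents, not just committing ones.

We often use the following observation. If $C_\theta(\mathcal A)\le\sum_i w_iC_\theta(\mathcal B_i)$ for all $\theta$, then running $\mathcal B_i$ with probability proportional to $w_i$ achieves ratio $\sum_iw_i$.

## 2 Competitive Analysis

We begin with the lemma behind the episodic upper bounds. A *predictor* $q$ assigns a distribution to the next outcome, given the history and the next policy. For a history $\omega=(\pi_1,x_1,\dots,\pi_T,x_T)$, put
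$$P_\theta(\omega)=\prod_t P_\theta(x_t\mid\pi_t),\qquad q(\omega)=\prod_t q(x_t\mid\omega_{<t},\pi_t).$$

The *$k$-simulation* of $\mathcal A$ draws a uniformly random set $F$ of $k$ rounds and runs $\mathcal A$. In rounds outside $F$ it plays $\pi_t$ for real. In rounds of $F$ it draws $x_t$ from $q$. Both $\mathcal A$ and $q$ treat fabricated outcomes as real. The simulation produces a history of length $T$ from $T-k$ real rounds.

**Lemma 2.1.** *(fabrication) If $q(\omega)\ge e^{-L}P_\theta(\omega)$, then in environment $\theta$ the $k$-simulation produces $\omega$ with at least $e^{-kL/T}$ times the probability that $\mathcal A$ does.*

*Proof.* Let $\alpha(\omega)$ be the product of the probabilities of $\mathcal A$'s choices along $\omega$, so that $\mathcal A$ produces $\omega$ with probability $\alpha(\omega)P_\theta(\omega)$. Assume this is positive. Let $z_t=q(x_t\mid\omega_{<t},\pi_t)/P_\theta(x_t\mid\pi_t)$. The simulation produces $\omega$ with probability
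$$\alpha(\omega)P_\theta(\omega)\,E_F\prod_{t\in F}z_t .$$
Each round belongs to $F$ with probability $k/T$, so Jensen's inequality gives
$$E_F\prod_{t\in F}z_t\ge\exp\Big(\frac kT\sum_t\ln z_t\Big)=\Big(\frac{q(\omega)}{P_\theta(\omega)}\Big)^{k/T}\ge e^{-kL/T}.\qquad\square$$

Say that $q$ has *regret $L$* if $q(\omega)\ge e^{-L}P_\theta(\omega)$ for all $\theta$ and $\omega$. The posterior predictive distribution for the uniform prior on $N$ environments has regret $\ln N$, since its $q(\omega)$ is the average of the $P_\theta(\omega)$ (see [3]).

### 2.1 Results

The table lists worst-case ratios, with $N\ge3$. In the first row the worst case includes the choice of $T$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Episodic, $N$ environments | $\ln\ln N+4$ | $\ln\ln N$ |
| Episodic MDP | $7\ln(SAH)+13$ | $\frac16\ln n-1$, for $S,H=O(n)$, $A=3$, $T\ge n$ |
| Episodic, $N$ environments, $T$ unknown | $e\ln N$ | $\frac14\log_2N$ |
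| MDP without resets | $O(S^6A^2\log(SA)\log T)$ | $\Omega\big(\frac{\log T}{\log\log T}\big)$, for $S=O(\log\log T)$, $A=2$ |
| No resets, $N$ environments | $N$ | $\frac12\lfloor\sqrt N\rfloor$ |

We write $\mathcal H_T=\sum_{j=1}^T1/j$.

### 2.2 Finitely many environments

**Theorem 2.2.** *(Know $T$, upper bound) Every episodic problem has ratio at most $\mathcal H_T$. If it has a predictor with regret $L\ge1$, the ratio is at most $\ln L+4$. In particular, $N\ge3$ environments give ratio at most $\ln\ln N+4$.*

*Proof.* Let $\mathcal B_j$ explore by running $\mathcal A$ for $T-j$ rounds, and then commit to the next policy $\mathcal A$ proposes. It earns $j\,r_{T-j+1}$. Hence for every $k$,
$$\sum_{t\le T-k}r_t=\sum_{j=k+1}^T\frac1j\,C_\theta(\mathcal B_j).\tag{1}$$
Taking $k=0$ gives ratio $\mathcal H_T$. These harmonic weights are the discrete form of those in [11, Theorem 2.7], which follows [5].

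Most of this weight pays for the last few rounds, and fabrication reaches those rounds early. Let $k=\lfloor T/L\rfloor$. If $k\ge1$, let $\mathcal B_0$ run the $k$-simulation and then commit, for the remaining $k$ rounds, to a uniformly random one of the last $k$ simulated policies. Rewards are nonnegative, so Lemma 2.1 gives
$$C_\theta(\mathcal B_0)\ge e^{-1}\sum_{t>T-k}r_t .$$
Together with (1), and since $k+1>T/L$, the total weight is at most
$$e+\sum_{j=k+1}^T\frac1j\le e+1+\ln L.\qquad\square$$

All our episodic lower bounds use one MDP, the *lock*. Fix an integer $n$, a probability $\xi>0$, a small $\delta>0$, and positive prizes satisfying $c(i)\le c(i+1)\le2c(i)$ for $0\le i<n$. The environment is a string $\theta\in\{0,1\}^n$. The actions are $0$, $1$ and *stop*.

- From the start state, the agent moves to gate $0$ with probability $\delta$ and to shelf $1$ otherwise.
- At shelf $i$, actions $0$ and $1$ lead to the next shelf, if there is one. *Stop* ends the episode in a state that displays $\theta_i$ with probability $\xi$ and is blank otherwise.
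- At gate $i\in\{0,\dots,n\}$, *stop* pays $c(i)$. If $i<n$, action $\theta_{i+1}$ leads to gate $i+1$. Every action that does not advance ends the episode in the blank state.

Thus $S=2n+5$, $A=3$ and $H=n+2$. Let $Y_t$ be the sum of the first $t$ terms of an i.i.d. Bernoulli$(\xi)$ sequence, and let $X_t=\min(n,Y_t)$.

**Lemma 2.3.** *(lock) Under the uniform prior, the following hold up to errors $O(\delta^2)$ that are uniform over agents.*

*(a) Some agent that does not use $T$ earns $\delta\sum_{t<T}E\,c(X_t)$.*

*(b) An explicit agent earns at most $\delta$ times the expected sum, over its exploitation rounds, of $c(X_i)$, where $i$ counts the preceding explorations. This is at most $\delta\,E\max_{t\le T}(T-t)c(X_t)$.*

*Proof.* For (a), the agent reads the first unknown bit when sent to the shelves. When sent to the gates, it enters the known prefix and stops.

For (b), an exploration round enters the gates with total probability at most $T\delta$, and all rewards are $O(\delta)$. We may therefore ignore this event. Assign one term of the Bernoulli sequence to each exploration round. After $i$ explorations at most $X_i$ bits are known, and the others are still uniform and independent. A policy that stops at gate $l$ then has conditional mean reward at most $\delta c(l)2^{-(l-X_i)^+}\le\delta c(X_i)$. Finally, an agent that explores $t$ times in total exploits $T-t$ times, and $c(X_i)$ is nondecreasing in $i$. $\square$

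**Theorem 2.4.** *(Know $T$, lower bound) Consider the supremum of the ratio over episodic problems with at most $N\ge3$ environments.*

*(a) For $T\le1+\log_2N$ it equals $\mathcal H_T$. For the largest such $T$ it exceeds $\ln\ln N$.*

*(b) If $1\le n\le\log_2N$ and $T\ge n$, it is at least $\frac16\ln n-1$. This bound already holds for MDPs with $S=2n+5$, $A=3$ and $H=n+2$.*

*Proof.* In both parts we apply Lemma 2.3 and let $\delta\to0$.

(a) Take $n=T-1$, $\xi=1$ and $c(i)=1/(T-i)$. The two values in the lemma are $\delta\mathcal H_T$ and $\delta$. For the largest $T$, we have $\mathcal H_T\ge\ln(T+1)>\ln\log_2N>\ln\ln N$.

(b) Take $\xi=n/T$ and $c(i)=1/(\sqrt n+n-i)$. Let $D=\max_{t\le T}|Y_t-\xi t|$. Doob's inequality gives $ED\le2\sqrt n$. Since $\xi(T-t)\le n-X_t+D$,
$$E\max_t\,(T-t)c(X_t)\le\frac{1+ED/\sqrt n}{\xi}\le\frac3\xi .$$
On the other hand, $E(n-X_t)\le\xi(T-t)+\sqrt n$. By Jensen's inequality,
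$$\sum_{t<T}E\,c(X_t)\ge\sum_{j=1}^T\frac1{2\sqrt n+\xi j}\ge\frac1\xi\ln\frac{\sqrt n}{3}.\qquad\square$$

### 2.3 Episodic Markov decision processes

Laplace's rule of succession, applied to each state-action pair, has regret at most $S^2A\ln(TH+1)$ [3]. Theorem 2.2 therefore gives an efficient conversion with ratio $O(\log SAH+\log\log T)$.

We now remove $T$ altogether. A short warm-up will reduce the possible transition models to a list whose length does not depend on $T$. The simulation then recovers the time spent on the warm-up.

Put $K=SAH\ge4$. Let $\rho_h(s)$ be the largest probability with which a policy is in state $s$ at step $h$, and let $\rho(s)=\max_{h<H}\rho_h(s)$. The next lemma is a form of reward-free exploration (compare [9]) with no logarithm of the budget in it.

**Lemma 2.5.** *(warm-up) For every integer $b\ge1$ there is a procedure using $Kb$ episodes that, with probability at least $3/4$, samples every pair $(s,a)$ at least $b\rho(s)/8-2K^6$ times.*

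*Proof.* Let $m=K^4$. For $h=0,\dots,H-1$ we construct weights $\hat p_h(s'\mid s,a)$ as follows.

For each $s$, find the policy that maximizes the total $\hat p$-weight of paths reaching $s$ at step $h$. For each $a$, run this policy $b$ times with action $a$ at step $h$. The runs that reach $s$ give $n_{hsa}$ samples of $p(\cdot\mid s,a)$. Regard them as a prefix of an infinite i.i.d. sequence, and let $\nu$ be the position of the $m$th appearance of $s'$. If $\nu\le n_{hsa}$, *keep* $(h,s,a,s')$ and set $\hat p_h(s'\mid s,a)=m/\nu$. Otherwise set this weight to zero.

There are at most $K^2/2$ quadruples. For one with $p=p(s'\mid s,a)>0$, the variable $\nu p/m$ has mean $1$ and variance at most $1/m$. By Chebyshev's inequality, all these variables are within $1/(2H)$ of $1$, except with probability $1/8$. Also, except with probability $4K/m\le1/16$, every $n_{hsa}$ whose conditional mean is at least $m$ is at least half of that mean. Assume both events.

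Let $\tilde\rho_h(s)$ be the largest probability of reaching $s$ at step $h$ through kept transitions only. The true and estimated weights of a kept path agree within a factor $2$. The chosen policy therefore reaches $s$ with probability at least $\tilde\rho_h(s)/4$, and
$$n_{hsa}\ge b\tilde\rho_h(s)/8-m .$$
If $(h,s,a,s')$ is not kept and $p>0$, then $n_{hsa}<\nu\le2m/p$, so $\tilde\rho_h(s)\,p\le24m/b$. Classifying paths by their first transition that is not kept gives
$$\rho_h(s)\le\tilde\rho_h(s)+12K^2m/b .$$
The last two displays prove the lemma. $\square$

**Lemma 2.6.** *(short list) Let $T\ge K^7$ and $b=\lfloor T/K^7\rfloor$. From the warm-up one can compute a list of at most $e^{4K^3}$ transition models. With probability at least $1/2$, the list contains a model $\theta'$ such that every $T$-round agent satisfies*
$$E_\theta\big[P_\theta(\omega)/P_{\theta'}(\omega)\big]\le e^7.$$

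*Proof.* Fix a pair $(s,a)$. Write $p=p(\cdot\mid s,a)$ and $y=b\rho(s)$, and let $n$ be the number of times the warm-up samples the pair. Norms are Euclidean, and square roots are taken coordinatewise.

*The model.* If $y\ge32K^6$, let $n_0$ be the power of two in $(y/32,y/16]$. Otherwise let $n_0=1$. In both cases $1+y\le64K^6n_0$. Put $M=\lceil K^{10}\sqrt{n_0}\rceil$. Since $T\le2K^7b$,
$$M^2\ge K^3(1+T\rho(s)).$$
Let $g(s')=\lceil M\sqrt{p(s')}\rceil$, and let $\theta'$ use the row $p'(s')=g(s')^2/\|g\|^2$.

The number $z=\|g\|/M$ lies in $[1,1+\sqrt S/M]$. Hence $p/p'\le z^2\le1+1/H$ on the support of $p$, and $\|\sqrt p-\sqrt{p'}\|\le2\sqrt S/M$. It follows that
$$\chi^2(s,a):=\sum_{s'}\frac{(p-p')^2}{p'}\le(1+z)^2\,\|\sqrt p-\sqrt{p'}\|^2\le\frac{36S}{M^2}.$$

Within an episode, let $\Lambda_h$ be the product of the first $h$ ratios $p/p'$. Then $\Lambda_h\le e$, and the conditional mean of $\Lambda_{h+1}$ is $\Lambda_h(1+\chi^2(s_h,a_h))$. For every policy,
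$$E\Lambda_H\le1+eH\sum_s\rho(s)\max_a\chi^2(s,a)\le1+\frac{36eHS^2}{K^3T}\le1+\frac7T .$$
Multiplying over the $T$ episodes gives the bound $e^7$.

*The list.* Let $\bar p$ be the empirical distribution of the first $n_0$ samples of the pair, or the uniform distribution if $n_0=1$. When $n_0>1$,
$$E\|\sqrt{\bar p}-\sqrt p\|^2\le E\sum_{s'}(\bar p-p)^2/p\le S/n_0 .$$
Also $En\le K^2y$. By Markov's inequality, except with probability $1/8+1/16$, every pair satisfies
$$\|\sqrt{\bar p}-\sqrt p\|^2\le K^3/n_0\qquad\text{and}\qquad n\le K^5y.$$

Suppose also that the event of Lemma 2.5 holds. Then $n_0$ is either $1$ or a power of two in $[n/(32K^5),\,n]$, which leaves at most $K^3$ candidates. Each candidate determines $M$ and $\bar p$. Each integer $g(s')$ is within $1+MK^{3/2}/\sqrt{n_0}\le2K^{12}$ of $M\sqrt{\bar p(s')}$, which leaves at most $K^{14}$ candidates for it. List all combinations. Their number is at most $(K^{3+14S})^{SA}\le e^{4K^3}$. $\square$

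**Theorem 2.7.** *(Episodic MDP, upper bound) For every known $T$, the class of all episodic MDPs with parameters $S,A,H$ has ratio at most $7\ln(SAH)+13$.*

*Proof.* If $T<K^7$, use the bound $\mathcal H_T$. Otherwise take $b$ as in Lemma 2.6 and put $k=2Kb$.

The agent $\mathcal B_0$ performs the warm-up and lets $q$ be the uniform mixture over the list. It then runs the $k$-simulation of a fresh copy of $\mathcal A$. This leaves $k/2$ rounds, during which it plays a uniformly random one of the last $k$ simulated policies.

Suppose the list contains $\theta'$. By Markov's inequality, the history of $\mathcal A$ satisfies $P_\theta(\omega)\le e^7A^HP_{\theta'}(\omega)$, except with probability $A^{-H}$. On such histories $q(\omega)\ge e^{-L}P_\theta(\omega)$ with $L=5K^3$, and $kL/T\le10/K^3<1$. Writing $R^*=\max_\pi R_\theta(\pi)$, Lemma 2.1 gives
$$C_\theta(\mathcal B_0)\ge\frac1{4e}\Big(\sum_{t>T-k}r_t-kA^{-H}R^*\Big).$$

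Let $\mathcal B_*$ commit at once to a uniformly random policy. It follows each trajectory of an optimal policy with $A^{-H}$ times the probability that the optimal policy does. So it earns at least $TA^{-H}R^*$.

Give $\mathcal B_0$ weight $4e$, give $\mathcal B_*$ weight $1$, and use (1) for the earlier rounds. The total weight is at most $4e+1+\ln(T/k)\le12+6\ln K$. $\square$

Theorem 2.4(b) shows that the order $\log SAH$ is attained.

### 2.4 No knowledge of $T$

In this subsection neither agent knows $T$, and the guarantee must hold for every $T$. The restricted agent is explicit and may alternate between the two modes.

**Theorem 2.8.** *(No knowledge, upper and lower bound) With $N\ge3$ environments, the worst-case episodic ratio is at most $e\ln N$ and at least $\frac14\log_2N$.*

*Proof.* Let $\epsilon=1/\ln N$, and let $q$ be the uniform mixture. In each round, obtain a policy from $\mathcal A$. With probability $1-\epsilon$, explore with it. With probability $\epsilon$, exploit it and give $\mathcal A$ an outcome drawn from $q$.

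Since $(1-\epsilon)P+\epsilon q\ge P^{1-\epsilon}q^\epsilon$, every history has at least $N^{-\epsilon}=1/e$ times its original probability. Round $t$ therefore earns at least $\epsilon r_t/e$.

For the lower bound use the lock with $n=\lfloor\log_2N\rfloor$, $\xi=1$ and $c(i)=2^i$, and neglect terms $O(\delta^2)$. The agent of Lemma 2.3(a) earns at least $\delta2^{T-1}$ for each $T\le n+1$.

Let $C_T$ be the value of an explicit agent at horizon $T$. If its $j$th exploitation occurs in round $t$, that round earns at most $\delta2^{t-j}$. It contributes at most $\delta2^{2-j}$ to $\sum_{T\le n+1}2^{1-T}C_T$. This sum is therefore at most $4\delta$, so some horizon has ratio at least $(n+1)/4$. $\square$

### 2.5 No resets

Without resets, an agent may fall into a trap or meet an opportunity only once. We divide the benchmark's trajectory into a small number of epochs. The reward of each epoch can be matched by a stationary policy chosen at its start.

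Let $f(s,a,s')\ge0$, $\kappa(s,a)>0$ and $g(s,a)\ge0$. For a deterministic stationary policy $\sigma$, let $W^\sigma[f,\kappa]$ solve
$$\Big(\kappa(s,a)+\sum_{s'}f(s,a,s')\Big)W(s)=g(s,a)+\sum_{s'}f(s,a,s')W(s'),\qquad a=\sigma(s).\tag{2}$$
This is the total reward of a chain with jump rates $f$ and killing rates $\kappa$, so it is nonincreasing in $\kappa$. By standard dynamic programming, one policy attains $W^*=\max_\sigma W^\sigma$ at all states. Moreover, $W^*$ satisfies (2) with "$\ge$" for every action.

Perturbation bounds like the following are classical; see [13]. Related comparisons of discounted and finite-horizon values appear in [12, 14].

**Lemma 2.9.** *(perturbation)*

*(a) If each entry of $f$ and $\kappa$ is multiplied by a number in $[1/\gamma,\gamma]$, then $W^\sigma$ changes by a factor of at most $\gamma^{2S}$.*

*(b) Let $f$ be $p$ restricted to a set of triples, and let $u(s,a)$ be the omitted probability. If $16S\le\lambda\le R$, then in $R$ steps $\sigma$ collects expected $g$-reward at least $\frac12W^\sigma[f,u+\lambda/R]$.*

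*Proof.* (a) The matrix of (2) is the Laplacian of a directed graph with the row and column of a cemetery vertex deleted. By the all-minors matrix-tree theorem [4], its determinant is a sum of products of $S$ edge weights. Each entry of its adjugate is a sum of products of $S-1$ edge weights. All coefficients are nonnegative, so Cramer's rule proves the claim.

(b) With $\beta=\lambda/R$,
$$W^\sigma[f,u+\beta]=\sum_{j\ge0}(1+\beta)^{-j-1}\,E\big[g(s_j,a_j);\ \text{the first $j$ transitions are in the set}\big].$$
The terms with $j\ge R$ sum to at most $e^{-\beta R/4}W^\sigma[f,u+\beta/2]$. By (a), this is at most $e^{-4S}4^SW^\sigma[f,u+\beta]$, which is less than half the whole sum. $\square$

**Theorem 2.10.** *(No resets, upper bound) For known $T\ge2$, the class of all MDPs with $S$ states and $A$ actions has ratio $O(S^6A^2\log(SA)\log T)$. The committed policy can be taken deterministic and stationary.*

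*Proof.* Let $\gamma=e^{1/S}$, $m=\lceil C_0S^3\ln(SA)\rceil$ and $\lambda=3Sm$, where $C_0$ is a large absolute constant. Number the steps $0,\dots,T-1$.

For a step $t>T-\lambda$, a committing agent can run $\mathcal A$ until $t$ and then commit to a policy that takes $\mathcal A$'s next action. These steps cost total weight at most $\lambda$. We may now assume $T\ge\lambda$.

As in $E^3$ [10], call a triple $(s,a,s')$ *known* once it has occurred $m$ times. If this took $\nu$ trials of $(s,a)$, set $\hat p(s,a,s')=m/\nu$. Set $\hat p=0$ on unknown triples. A triple of probability $p>0$ can *fail* in two ways:

- it fails *early* when it becomes known with $\nu<m/(\gamma p)$;
- it fails *late* when it is still unknown after $\lfloor\gamma m/p\rfloor$ trials.

Let $n(s,a)$ count trials, and let $u(s,a)$ be the total probability of the unknown successors. As long as no triple has failed,
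$$\hat p/p\in[1/\gamma,\gamma]\ \text{ on known triples},\qquad u(s,a)\le\min(1,\lambda/n(s,a)).\tag{3}$$

*Step 1: reward after a failure.* A small failure probability is not enough, because the reward itself may come from a rare event. We use a change of measure.

Fix a triple and a type of failure. Until that failure occurs, multiply $p(s'\mid s,a)$ by $\gamma$ (for early) or $1/\gamma$ (for late), and renormalize the row. After $n$ trials with $X$ occurrences, the likelihood ratio of the modified process to the original is at least
$$\exp\big(\pm X/S-np(\gamma^{\pm1}-1)\big).$$
At an early failure, $X=m$ and $np\le m/\gamma$. At a late failure, $X<m$ and $np\ge\gamma m-1$. For $0\le x\le1$, both $e^x-1-x$ and $e^{-x}-1+x$ are at least $x^2/3$. So in both cases the ratio is at least $e^{m/(3S^2)-1}$, and it stays constant afterwards.

The modified process is a policy in an MDP with one extra action, whose row is within a factor $\gamma$ of the original row. Take $g=r$ in (2) and evaluate at the start state. Discounting by $1+1/T$ loses at most a factor $e$ over $T$ steps. By Lemma 2.9, the $T$-step reward of the modified process is therefore at most
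$$e\gamma^{2S}W^*[p,1/T]\le e^3\lambda^{2S}W^*[p,\lambda/T]\le2e^3\lambda^{2S}A^SU .$$
Here $U$ is the value of committing at once to a uniformly random one of the $A^S$ stationary policies.

Summing over triples and types, the expected reward that $\mathcal A$ collects after a failure is at most
$$4e^4S^2A^{S+1}\lambda^{2S}e^{-m/(3S^2)}\,U.$$
This is at most $U$ when $C_0$ is large enough.

*Step 2: epochs.* The first epoch starts at time $0$. For an epoch starting at $\tau\le T-\lambda$, freeze $n$, $\hat p$ and the set of known triples, and put
$$\kappa(s,a)=\min(1,\lambda/n(s,a))+\lambda/(T-\tau)\le2 .$$
The epoch ends after the first step at which either an unknown triple occurs or the sum of $\kappa(s_t,a_t)$ over the epoch reaches $1$. The next epoch starts immediately, unless fewer than $\lambda$ steps remain.

At most $S^2Am$ epochs end with an unknown triple. In any other epoch, one of the two terms of $\kappa$ sums to at least $1/2$.

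- If the second term does, then $\ln(T-\tau)$ drops by at least $1/(2\lambda)$.
- If the first term does, the increments of the counts satisfy $\sum_{s,a}\Delta n/(n+1)\ge1/(4\lambda)$. Then $\sum_{s,a}\ln(n+1)$ grows by at least $1/(5\lambda)$. This sum never exceeds $SA\ln(T+1)$.

The number of epochs is therefore bounded by a deterministic $J=O(SA\lambda\log T)$.

*Step 3: one epoch.* Fix $j\le J$ and a state-action pair $z$, and let $g$ be the indicator of $z$. The agent $\mathcal B_{j,z}$ runs $\mathcal A$ until epoch $j$ starts, if it does. It then commits to the policy $\sigma$ that is optimal for $W[\hat p,\kappa]$.

Condition on a history up to that time $\tau$ in which nothing has failed. Let $f$ be $p$ restricted to the known triples. By (3) and Lemma 2.9, the expected number of later visits of $\mathcal B_{j,z}$ to $z$ is at least
$$\tfrac12W^\sigma[f,\kappa](s_\tau)\ge\tfrac1{2e^2}W^*[\hat p,\kappa](s_\tau)\ge\tfrac1{2e^4}W^*[f,\kappa](s_\tau).$$

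Since $\sum_{s'}f(s,a,s')\le1$, the function $W=W^*[f,\kappa]$ satisfies
$$(1+\kappa(s,a))W(s)\ge g(s,a)+\sum_{s'}f(s,a,s')W(s')$$
for all $s$ and $a$. Iterating this along the trajectory of $\mathcal A$ gives
$$W(s_\tau)\ge E\sum_{t\text{ in the epoch}}g(s_t,a_t)\prod_{i=\tau}^t\big(1+\kappa(s_i,a_i)\big)^{-1}.$$
The sum of $\kappa$ over an epoch is at most $3$, so every product is at least $e^{-3}$.

Thus $2e^7C_\theta(\mathcal B_{j,z})$ is at least the expected reward that $\mathcal A$ collects at $z$ in epoch $j$ before any failure. Adding the three parts, the total weight is at most $2e^7SAJ+\lambda+1$. $\square$

The dependence on $T$ is real, even if the agent may commit to a time-dependent policy.

**Theorem 2.11.** *(No resets, lower bound in $T$) For all large $T$ there is a class of MDPs with $O(\log\log T)$ states, two actions and a known reward function whose ratio is $\Omega(\log T/\log\log T)$.*

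*Proof.* Let $J=2^d$ with $d\ge1$, and put $D=J^6$, $n_i=8D^{2i}$ and $\ell_i=dJn_i$. An environment consists of an index $j\le J$ and keys $k_1,\dots,k_J\in\{0,\dots,J-1\}$. The keys determine a coin with bias
$$x=\tfrac13+\sum_ik_iD^{-i}\in[\tfrac13,\tfrac23].$$

The agent runs laps, each with three parts.

1. At the home state it earns $1$, and then dies with probability $1/\ell_j$.
2. It passes through a state that displays a fresh flip of the coin.
3. It passes $d$ gates and returns home. At gate $i$, an action different from bit $i$ of $k_j$ kills it with probability $1/(dn_j)$.

Death is absorbing, so there are $d+4$ states. Let $T\ge(d+2)\ell_J$. Make the keys independent and uniform, and give $j$ prior weight proportional to $1/\ell_j$. Up to normalization, an agent's average value is $\sum_jE[\text{rewarded laps}\mid j]/\ell_j$. Draw the whole coin sequence in advance.

*An unrestricted agent.* By Chebyshev's inequality, the first $n_i$ flips estimate $x$ within $D^{-i}/4$ with probability at least $1/2$. Such an estimate determines $k_i$ by rounding. The agent plays its estimate of $k_i$ in laps $n_i+1,\dots,\ell_i$. These intervals are disjoint. If the estimate of $k_j$ is right, the agent starts $\ell_j$ laps with probability at least
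$$(1-1/(dn_j))^{dn_j}(1-1/\ell_j)^{\ell_j}\ge1/16 .$$
Its value is therefore at least $J/32$.

*A committing agent.* While it is alive, its choices depend only on the flips and its own random bits. These determine the number $\tau$ of flips it would see before committing. They also determine the words $w_1,w_2,\dots$ that its Markov policy would enter in later full laps. The law of $\tau$ does not depend on $j$.

The $j$th term of its value is at most $E[(1-1/\ell_j)^\tau\varphi_j(k_j)]$, where
$$\varphi_j(k)=\frac1{\ell_j}\sum_{t\ge0}\Big(1-\frac1{\ell_j}\Big)^t\Big(1-\frac1{dn_j}\Big)^{\#\{i\le t:\,w_i\ne k\}}\le1 .$$
For each $t$, at most one key matches more than half of $w_1,\dots,w_t$. Hence the average of $\varphi_j$ over $k$ is at most $1/J+(1+2dn_j)/\ell_j\le4/J$.

Put $a_j=D^{2j}/J^5$. Replacing $k_j$ by $0$ in the bias changes the bias by at most $JD^{-j}$. This changes the law of the first $\lfloor a_j\rfloor$ flips by at most $4.5/J^3$ in relative entropy, and so by at most $2/J$ in total variation. After the replacement the flips are independent of $k_j$. The event $\tau\le a_j$ therefore contributes at most $6/J$, and the $j$th term is at most
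$$6/J+\Pr[a_j<\tau\le J\ell_j]+e^{-J}.$$
The intervals $(a_j,J\ell_j]$ are disjoint, so the terms sum to at most $8$.

The ratio is at least $J/256$. Since $\ell_J=J^{O(J)}$, we can take $J=\Theta(\log T/\log\log T)$. $\square$

Finally, the bound $\ln\ln N+4$ fails badly without resets, and the polynomial factor in Theorem 2.10 cannot be made logarithmic.

**Theorem 2.12.** *(No resets, $N$ environments) Every class of $N$ MDPs has ratio at most $N$. For every $n\ge2$ there is a class with $N=n^2$, $S=O(n^2)$, $A=n$ and $T=3n$ whose ratio is at least $n/2$.*

*Proof.* For the upper bound, guess the environment uniformly and commit to its optimal Markov policy.

For the lower bound, the environment is a uniform pair $(j,a)\in\{1,\dots,n\}^2$. The agent passes through $n$ stages of three steps each. Stage $i$ has an entry state, then a state that displays a sign in $\{1,\dots,n\}$, and then a single decision state. The sign is $a$ if $i=j$ and is uniform otherwise. Action $a$ at the decision state of stage $j$ pays $1$ and ends the process. Nothing else pays.

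An agent that copies every sign earns $1$. Under the prior, the signs are i.i.d. uniform and independent of $j$. Let $I$ be the stage in which a committing agent would commit if the process had not ended. Then $I$ is independent of $j$, so $\Pr[j=I]\le1/n$. If $j<I$, the agent earns nothing. If $j>I$, its action at stage $j$ is fixed before the sign appears, and is right with probability $1/n$. Its value is at most $2/n$. $\square$

## 3 Application

### 3.1 Application to Bayesian reinforcement learning

Take $\mathcal A$ to be Bayes-optimal for any prior. In an episodic MDP, Theorem 2.7 then gives a committing agent with an $\Omega(1/\log SAH)$ fraction of the optimal expected reward, at every known horizon. The conversion uses $\mathcal A$ as a black box and does not need the prior.

This answers the question of [11] for episodic problems. Their model assumes that exploitation values are known, monotone and fixed in advance, and none of our conversions needs these assumptions. Their remaining assumptions are that exploration earns nothing and that exploitation teaches nothing. The ratios above measure the joint cost of those two.

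### 3.2 Application to learning curves

The model of [11] allows any increasing sequence of exploitation values. Real problems are more constrained. Fix a prior on $N$ environments, and let $V(n)$ be the largest expected reward of a policy selected after $n$ adaptive exploration rounds.

**Corollary 3.1.** *For $0\le n\le m$ with $m\ge1$,*
$$V(n)\ge N^{-(m-n)/m}\,V(m),$$
*and equality holds in some problem with $N=2^m$.*

*Proof.* Apply Lemma 2.1 to the optimal $m$-round procedure, with $k=m-n$. For equality, hide $m$ uniform bits, let each round reveal one of them, and pay $1$ for naming them all. Then $V(n)=2^{n-m}$. $\square$

Thus giving up a $1/\ln N$ fraction of the experiments in any adaptive search over $N$ possibilities reduces the optimal success probability by at most a factor $e$, however small that probability is.

## 4 Conclusion

With resets and a known horizon, separating exploration from exploitation costs a factor logarithmic in the description length of the environment. With an unknown horizon, the factor is linear in that length. Without resets, a single commitment can cost a power of the number of environments, although in a finite MDP the cost is only logarithmic in time.

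Several questions remain. The results without resets leave a gap between $\sqrt N$ and $N$, a factor $\log\log T$, and the exponents of $S$ and $A$. The agent of Theorem 2.7 keeps an exponentially long list, and we do not know an efficient conversion with the same ratio. Our lower bounds use priors that correlate different parts of the MDP, so independent priors may allow smaller ratios. Finally, all guarantees are in expectation, and the variance issue raised in [11] is not addressed here.
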